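\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\wf}[1]{\llbracket #1\rrbracket}
\newcommand{\qb}{\mathrm{qb}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\EN}{\mathtt{EN}}
\newcommand{\Nor}{\mathtt{Nor}}
\newcommand{\Had}{\mathtt{Had}}
\newcommand{\C}{\mathtt{C}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\sk}{\mathtt{skip}}
\newcommand{\qif}[2]{\mathtt{if}\,(#1)\ #2}
\newcommand{\cif}{\mathtt{if}\,(b)\ e_1\ \mathtt{else}\ e_2}
\newcommand{\lett}[2]{\mathtt{let}\ x=#1\ \mathtt{in}\ #2}
\newcommand{\mea}{\mathtt{measure}(y)}
\newcommand{\lp}{\mathtt{for}\ j\in[n,n')\ \mathtt{\&\&}\ b\ \{e\}}
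\newcommand{\tr}[3]{\{#1\}\,#2\,\{#3\}}
\newcommand{\rn}[1]{\textsc{#1}}
\newcommand{\ir}[3]{\frac{#2}{#3}\;\mbox{\scriptsize\textsc{#1}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1.}}}

\title{Qafny on Vectors: A Short Proof of Soundness\\
and of Completeness for Exact Preconditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proof system of the quantum-program verifier Qafny comes with soundness and
relative completeness theorems whose proofs are given in Coq. We give a short
written proof for the core language. It reads a heap as one vector over named
qubits, merges all entanglement groups into one, and follows one run. As in the
original, a triple asserts that some run reaches the postcondition. We prove
that every derivable triple is valid, and that every well-typed valid triple is
derivable if its precondition is \emph{exact}, meaning that it fixes the quantum
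state once the classical variables are known. Predicates that give a value to
every entanglement group are exact. With arbitrary preconditions, the two
published statements contradict each other. Our assertions keep the frozen
qubits and amplitudes that two published rules discard. We also prove type
soundness after removing two typing rules that violate it.
\end{abstract}

\section{Introduction}\label{sec:intro}

Testing reveals little about a large quantum program, so confidence in such
programs has to come from proofs. Qafny, due to Li et al.~\cite{qafny}, makes
many of these proofs automatic. It partitions the qubits into typed groups,
called \emph{loci}, and reasons about each group in the style of separation
logic. Later work compiles Qafny into classical verification
frameworks~\cite{cheng,connecting}, and the correctness argument
in~\cite{connecting} relies on Qafny's soundness.

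The main theorem of~\cite{qafny} is that the proof system is sound and
relatively complete. Its proof is a Coq development~\cite{artifact}; the article
prints none, and we know of no other. A proof that follows the definitions
directly has much to track. Values come in three forms, loci are permuted,
joined and split, and every quantum conditional moves bits to and from a stack.

We present a proof in which this bookkeeping disappears. It consists of two
elementary lemmas and one induction for each theorem. The only mathematical
facts it uses are basic linear algebra and the product formula for the quantum
Fourier transform.

The published statements cannot be proved under every reading of the text. The
completeness statement derives $\tr PeQ$ from a single run that starts in $P$
and ends in $Q$. In~\cite[\S4.3]{qafny}, a predicate represents a state and
covers all of its loci; for such preconditions we prove the statement.
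In~\cite[App.~B]{qafny}, a predicate may omit loci; then the statement
contradicts soundness. We also correct two rules that discard part of a state
(Section~\ref{sec:background}). These remarks concern the printed text. We have
not examined the Coq sources, whose definitions may differ.

With those two corrections, our contributions are as follows.
\begin{itemize}
\item We prove soundness for all assertions (Theorem~\ref{thm:sound}), and
relative completeness for exact preconditions and arbitrary postconditions
(Theorem~\ref{thm:complete}). Both results cover all well-typed core programs,
including nested quantum conditionals, loops and partial measurements. No proof
rule is added, and no typing rule is removed.
\item We deduce the published form of completeness for exact preconditions, and
characterize validity for all other preconditions by derivability of their exact
instances (Corollary~\ref{cor:published}).
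\item We prove type soundness for derivations that avoid two typing rules
(Theorem~\ref{thm:type}).
\item We show by examples that the two corrections, exactness, and the
restriction on type soundness cannot be dropped (Section~\ref{sec:cases}).
\end{itemize}

\section{Background}\label{sec:background}

\head{Vectors over Named Qubits}
A vector on a finite set $A$ of qubits is an element of
$\mathbb C^{\{0,1\}^A}$. Every vector $v$, including zero, carries its set
$\qb(v)=A$. A vector on no qubits is a scalar. The product $v\otimes w$ is
defined when $\qb(v)$ and $\qb(w)$ are disjoint. It is associative and
commutative, because the qubits have names. An operator on some of the qubits
acts as the identity on the others. We write
$\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$.

\head{Qafny Heaps}
A heap maps disjoint loci to values of type $\Nor$ (a basis state), $\Had$ (a
product of balanced one-qubit superpositions) or $\EN$ (any linear combination
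of basis states). Heaps are rewritten by equations that permute, retype, join
and split loci. A quantum conditional runs its body on the terms that satisfy
its guard. During that run, the guard's bits are hidden on a \emph{frozen stack}
attached to each term.

\head{Two Corrections}
We depart from the core of~\cite{qafny} in the following ways.
\begin{enumerate}
\item A points-to assertion $\kappa\mapsto q$ compares the frozen stacks too.
The published rule \rn{M-Map} ignores them.
\item The value of the empty locus is kept. The published equation
$\{\emptyset:q\}\uplus\varphi\equiv\varphi$ erases it, and with it any scalar
factor.
\end{enumerate}
From the extensions in~\cite[App.~C]{qafny} we include classical conditionals
and diffusion. We leave out \texttt{reduce}, which does not preserve norms. The
shortcuts \rn{SH-Had} and \rn{PH-Had} of that appendix are used only for the
phases $\pm1$, where they agree with the Hadamard matrix.

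\section{Proof Design Principles: Vector, Locus, and Run}\label{sec:overview}

\subsection{One Vector per Heap}
We read a heap as the tensor product of its values. Each stack cell is a qubit,
named after the guard qubit from which it was pushed. (Cells present initially
get fresh names; all terms of a value have the same cells.) Permuting, retyping,
joining and splitting leave this vector unchanged. Conversely, two heaps with
the same vector can be joined into the same one-locus heap. So the heap
equations become equality of vectors. Pushing and popping change only which
qubits are in scope, and they leave the vector unchanged as well.

\subsection{One Locus per Derivation}
Small loci help automation, but a completeness proof has no need of them. The
consequence rule lets us merge everything into one $\EN$ locus at the start.
After that, no rewriting of environments is needed and the other two types never
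occur.

\subsection{One Run per Store}
Consider a step of GHZ preparation, $\qif{x}{y\leftarrow y+1}$, on
$\ket+\ket0$. It sets $\ket{00}/\sqrt2$ aside, sends $\ket{10}/\sqrt2$ through
the body to $\ket{11}/\sqrt2$, and adds the two parts. The proof rule does the
same with sets of vectors. If the precondition allows several inputs, the rule
may add parts that came from different inputs. If it allows only one, the rule
loses nothing. The states along a run can then serve as the assertions of a
derivation.

\section{Qafny Formalism on Vectors}\label{sec:formal}

Sections~\ref{sec:syntax}--\ref{sec:logic} restate the system in vector notation
and prove the two lemmas. Section~\ref{sec:meta} proves the theorems.

\subsection{Syntax}\label{sec:syntax}
A locus $\kappa$ is a finite set of qubits, and $\kappa\kappa'$ denotes a
disjoint union. The statements are
\begin{align*}
e::={}&\sk\mid\kappa\leftarrow o\mid e_1;e_2\mid\lett ae\mid\lett\mea e\\
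\mid{}&\qif be\mid\cif\mid\lp .
\end{align*}
The operation $o$ is $\mathtt H$, $\mathtt{QFT}^{\pm1}$, an oracle or a
diffusion. It denotes a unitary $U_o$ on $\kappa$. In a measurement, $y$ is an
array of qubits. The one-armed conditional is quantum and the two-armed one is
classical. The $j$th \emph{iteration} of a loop is the conditional $e_j$
obtained from $\qif be$ by substituting the value of the counter. A classical
guard here abbreviates a two-armed conditional with an empty second arm. A loop
with $n\ge n'$ is treated as $\sk$.

Classical variables are immutable, and bound variables are fresh. Variables of
kind $\C$ are evaluated during type checking, and loop bounds and qubit indices
have this kind. Variables of kind $\M$ hold measurement results. A \emph{store}
$\psi$ gives values to the $\M$ variables in scope, and $\psi e$ is the closed
program obtained by substituting them. We leave the kind environment implicit.
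We write $\FV(e)$ and $\FV(b)$ for the sets of qubits that $e$ and $b$ use.

\subsection{Semantics}\label{sec:sem}
A quantum guard $b$ first applies a unitary $B$ on $\FV(b)$, which computes the
test into a flag qubit. For a guard that is just a qubit, $B=I$. Let $\Pi$ be
the orthogonal projector onto flag value $1$, and put
\[
b^+=\Pi B,\qquad b^-=(I-\Pi)B .
\]
For a measurement of $y$ in the state $v$, put $r_c=\|\langle c|_y\,v\|^2$. The
outcome $c$ is \emph{possible} if $r_c>0$, and it leaves the vector
$v_c=\langle c|_y\,v/\sqrt{r_c}$ on the remaining qubits. A \emph{run} is a
derivation by the following rules.
\begin{gather*}
(v,\sk)\Downarrow v\qquad
(v,\kappa\leftarrow o)\Downarrow U_ov\qquad
\ir{S-Seq}{(v,e_1)\Downarrow w\quad(w,e_2)\Downarrow v'}{(v,e_1;e_2)\Downarrow v'}
\\[1ex]
\ir{S-If}{(b^+v,e)\Downarrow w}{(v,\qif be)\Downarrow b^-v+w}\qquad
\ir{S-Mea}{r_c>0\quad(v_c,e[(r_c,c)/x])\Downarrow v'}{(v,\lett\mea e)\Downarrow v'}
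\end{gather*}
A classical \texttt{let} substitutes its value, a classical conditional runs the
selected arm, and a loop runs $e_n,\dots,e_{n'-1}$ in sequence.

On a one-locus heap these are the rules of~\cite[\S4.2]{qafny} with pushes and
pops erased. Further loci contribute an untouched tensor factor, which has norm
one whenever a measurement is allowed.

\subsection{Locus Type System}\label{sec:types}
An environment $\sigma$ assigns types to disjoint loci, whose union is
$\qb(\sigma)$. Empty loci are ignored in environments. The preorder $\preceq$ is
generated by three moves: changing a type to $\EN$, joining two loci of the same
type, and splitting a locus into two of its type. The mode $g$ is $\C$ or $\M$.
Mode $\M$ is used under a quantum guard.
\begin{gather*}
\ir{T-Par}{\sigma\preceq\sigma_1\quad\sigma_1\vdash_g e\triangleright\sigma'}
{\sigma\vdash_g e\triangleright\sigma'}\qquad
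\ir{T-Skip}{}{\sigma\vdash_g\sk\triangleright\sigma}\\[1ex]
\ir{T-OP}{}{\sigma\uplus\{\kappa\kappa':\EN\}\vdash_g\kappa\leftarrow o
\triangleright\sigma\uplus\{\kappa\kappa':\EN\}}\\[1ex]
\ir{T-If}{\FV(b)=\kappa\quad\FV(e)\subseteq\kappa'\quad
\sigma\uplus\{\kappa':\EN\}\vdash_\M e\triangleright\sigma\uplus\{\kappa':\EN\}}
{\sigma\uplus\{\kappa\kappa':\EN\}\vdash_g\qif be\triangleright
\sigma\uplus\{\kappa\kappa':\EN\}}\\[1ex]
\ir{T-Mea}{\sigma\uplus\{\kappa':\EN\}\vdash_\C e\triangleright\sigma'}
{\sigma\uplus\{y\kappa':\tau\}\vdash_\C\lett\mea e\triangleright\sigma'}\\[1ex]
\ir{T-Seq}{\sigma\vdash_g e_1\triangleright\sigma_1\quad
\sigma_1\vdash_g e_2\triangleright\sigma'}
{\sigma\vdash_g e_1;e_2\triangleright\sigma'}\qquad
\ir{T-Loop}{\sigma_j\vdash_g e_j\triangleright\sigma_{j+1}\quad(n\le j<n')}
{\sigma_n\vdash_g\lp\triangleright\sigma_{n'}}
\end{gather*}
Three more rules pass the environments and the mode unchanged to subprograms:
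\rn{T-ExpC} to $e[a/x]$ when $a$ has kind $\C$, \rn{T-ExpM} to $e$ when $a$ has
kind $\M$, and \rn{T-IfC} to both arms. There are also two axioms for operations
on a whole locus. By \rn{TH-Nor}, each of $\mathtt H$ and $\mathtt{QFT}^{\pm1}$
turns $\Nor$ into $\Had$. By \rn{TH-Had}, $\mathtt H$ turns $\Had$ into $\Nor$.
We call a derivation \emph{safe} if it never splits an $\EN$ locus and never
uses \rn{TH-Had}.

\begin{definition}[Well-formed vector]
Qubits outside $\qb(\sigma)$ are called \emph{frozen}. The set $\wf\sigma_g$
consists of the products $v=u_\emptyset\otimes\bigotimes_{\kappa}u_\kappa$ over
the loci of $\sigma$, where $u_\emptyset$ is a vector on frozen qubits only and
$u_\kappa$ is
\begin{itemize}
\item a basis vector on $\kappa$, for type $\Nor$;
\item a product over $\kappa$ of vectors $(\ket0+\alpha\ket1)/\sqrt2$, each with
its own $|\alpha|=1$, for type $\Had$;
\item any vector on $\kappa$ and possibly some frozen qubits, for type $\EN$.
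\end{itemize}
In mode $\C$ there are no frozen qubits and $\|v\|=1$. In mode $\M$ we require
$\|v\|\le1$.
\end{definition}

The factor $u_\emptyset$ is the value of the empty locus. It also holds the
amplitudes and stacks that~\cite{qafny} attaches to $\Nor$ values.

\begin{lemma}[Locality]\label{lem:local}\leavevmode
\begin{enumerate}
\item[(a)] Let $e$ be well typed in mode $\M$, as every well-typed quantum
conditional is. For each store $\psi$ there is a unitary $U$ on $\FV(e)$ such
that, whenever $\FV(e)\subseteq\qb(v)$, we have $(v,\psi e)\Downarrow v'$ if and
only if $v'=Uv$.
\item[(b)] If $(v,e)\Downarrow v'$, then $\qb(v')\subseteq\qb(v)$, and
$(v\otimes w,e)\Downarrow v'\otimes w$ for every unit vector $w$ on qubits
outside $\qb(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The premises of \rn{T-If} do not mention $g$, which explains the remark on
conditionals. Use induction on the typing derivation, in which \rn{T-Mea} cannot
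occur. Primitive statements are unitary, sequences and loops compose unitaries,
and the classical constructs select a subprogram. If the body of a quantum
conditional acts as $U$, then the conditional acts as
\[
b^-+Ub^+=\bigl((I-\Pi)+U\Pi\bigr)B .
\]
This is unitary, because $U$ and $\Pi$ act on disjoint qubits.

(b) Use induction on the run. No rule adds qubits. The maps $U_o$, $b^\pm$ and
$\langle c|_y$, as well as addition, commute with tensoring by $w$. The numbers
$r_c$ do not change, since $\|w\|=1$.
\end{proof}

Put $\bar\sigma=\{\qb(\sigma):\EN\}$. A typing derivation is \emph{collapsed} if
all its environments have this form and it uses none of \rn{T-Par}, \rn{TH-Nor}
and \rn{TH-Had}. Collapsed derivations are safe.

\begin{lemma}[Collapse]\label{lem:collapse}
We have $\sigma\preceq\bar\sigma$ and $\wf\sigma_g\subseteq\wf{\bar\sigma}_g$.
If $\sigma\vdash_g e\triangleright\sigma'$, then
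$\bar\sigma\vdash_g e\triangleright\overline{\sigma'}$ has a collapsed
derivation.
\end{lemma}
\begin{proof}
Changing all types to $\EN$ and joining gives $\sigma\preceq\bar\sigma$. The
inclusion holds because an $\EN$ factor is arbitrary. Now put a bar on every
environment of the given derivation. Since $\preceq$ preserves the set of
qubits, each \rn{T-Par} step repeats its premise and can be deleted. The axioms
\rn{TH-Nor} and \rn{TH-Had} become \rn{T-OP}. In \rn{T-OP}, \rn{T-If} and
\rn{T-Mea}, add the qubits of $\sigma$ to $\kappa'$; this preserves the
condition $\FV(e)\subseteq\kappa'$. The other steps remain instances of their
rules.
\end{proof}

\subsection{The Proof System}\label{sec:logic}
An \emph{assertion} is a set of pairs $(\psi,v)$. It is \emph{at} $\sigma$, in
mode $g$, if all its vectors lie in $\wf\sigma_g$. A Qafny predicate over
$\sigma$ denotes the set of its well-formed models, and entailment is inclusion.
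Conjunction with a classical condition restricts the stores. Under a binder for
$x$, an assertion from outside is read as ignoring $x$.

\begin{definition}\label{def:valid}
A triple $\sigma\vdash_g\tr PeQ$ is \emph{typed}, with output $\sigma'$, if
$\sigma\vdash_g e\triangleright\sigma'$, $P$ is at $\sigma$ and $Q$ is at
$\sigma'$. It is \emph{valid} if for every $(\psi,v)\in P$ there is a run
$(v,\psi e)\Downarrow v'$ with $(\psi,v')\in Q$. An assertion is \emph{exact} if
it contains at most one vector for each store.
\end{definition}

Validity asks for some run, as the published soundness theorem does. It makes no
claim about other measurement outcomes. A \emph{state predicate}, which gives a
value $\kappa\mapsto q$ to every locus and may add classical conditions, is
exact.

The rules use the following operations, in which $U_o$ and $b^\pm$ are evaluated
in the store $\psi$.
\begin{align*}
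U_oP&=\{(\psi,U_ov):(\psi,v)\in P\},\\
P*R&=\{(\psi,v\otimes w):(\psi,v)\in P,\ (\psi,w)\in R\},\\
\mathcal F(P)&=\{(\psi,b^+v):(\psi,v)\in P\},\\
\mathcal U(P,R)&=\{(\psi,b^-v+w):(\psi,v)\in P,\ (\psi,w)\in R\},\\
\mathcal M_s(P)&=\{(\psi[x\mapsto(r_c,c)],v_c):(\psi,v)\in P,\ c=s(\psi,v)\}.
\end{align*}
Undefined products and sums are omitted, and $\mathcal U$ keeps only the vectors
in $\wf{\{\kappa\kappa':\EN\}}_g$. The function $s$ selects a possible outcome
for each pair in $P$. On state predicates, $\mathcal F$, $\mathcal U$ and
$\mathcal M_s$ are the freezing, unfreezing and measurement transformers
of~\cite[\S4.4]{qafny}, with the guard's unitary applied to both parts as in
\rn{S-If}.

As in~\cite{qafny}, every triple in a derivation must be typed. We omit the
environment and mode from a rule when they are the same throughout.
\begin{gather*}
\ir{P-Skip}{}{\tr P\sk P}\qquad
\ir{P-OP}{}{\tr P{\kappa\leftarrow o}{U_oP}}\\[1ex]
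\ir{P-Con}{\sigma\preceq\sigma_1\quad P\subseteq P_1\quad
\sigma_1\vdash_g\tr{P_1}e{Q_1}\quad Q_1\subseteq Q}{\sigma\vdash_g\tr PeQ}\\[1ex]
\ir{P-Frame}{\FV(e)\subseteq\qb(\sigma)\quad R\text{ at }\sigma_1\quad
\sigma\vdash_g\tr PeQ}{\sigma\uplus\sigma_1\vdash_g\tr{P*R}e{Q*R}}\\[1ex]
\ir{P-Seq}{\sigma\vdash_g e_1\triangleright\sigma_1\quad
\sigma\vdash_g\tr P{e_1}R\quad\sigma_1\vdash_g\tr R{e_2}Q}
{\sigma\vdash_g\tr P{e_1;e_2}Q}\\[1ex]
\ir{P-Loop}{\sigma_j\vdash_g\tr{P_j}{e_j}{P_{j+1}}\quad(n\le j<n')}
{\sigma_n\vdash_g\tr{P_n}{\lp}{P_{n'}}}\\[1ex]
\ir{P-ExpC}{\tr P{e[a/x]}Q}{\tr P{\lett ae}Q}\qquad
\ir{P-ExpM}{\tr{P\wedge x=a}e{Q\wedge x=a}}{\tr P{\lett ae}Q}\\[1ex]
\ir{P-IfC}{\tr{P\wedge b}{e_1}Q\quad\tr{P\wedge\neg b}{e_2}Q}{\tr P\cif Q}\\[1ex]
\ir{P-Mea}{\sigma\uplus\{\kappa':\EN\}\vdash_\C\tr{\mathcal M_s(P)}eQ}
{\sigma\uplus\{y\kappa':\EN\}\vdash_\C\tr P{\lett\mea e}Q}\\[1ex]
\ir{P-If}{\FV(b)=\kappa\quad\FV(e)\subseteq\kappa'\quad
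\{\kappa':\EN\}\vdash_\M\tr{\mathcal F(P)}eR}
{\{\kappa\kappa':\EN\}\vdash_g\tr P{\qif be}{\mathcal U(P,R)}}
\end{gather*}
Our \rn{P-OP} includes the published axioms for gates, oracles and diffusion.
The completeness proof uses it only for an exact $P$ at one $\EN$ locus. There
it is the published axiom with a condition on the store framed onto it.

\subsection{Metatheory}\label{sec:meta}

\begin{theorem}[Type soundness for safe derivations]\label{thm:type}
Suppose that $\sigma\vdash_g e\triangleright\sigma'$ has a safe derivation. For
every store $\psi$ and every $v\in\wf\sigma_g$, the program $\psi e$ has a run
from $v$, and all such runs end in $\wf{\sigma'}_g$.
\end{theorem}
\begin{proof}
Use induction on the derivation.

For \rn{T-Par}, each safe move preserves well-formedness. Indeed, every factor
is an $\EN$ factor, a product of two factors of one type has that type, and
$\Nor$ and $\Had$ factors are products of one-qubit factors of their type.

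For \rn{T-OP} and \rn{T-If}, the statement applies a unitary to a single $\EN$
factor, by Lemma~\ref{lem:local}(a) in the second case. For \rn{TH-Nor}, the
result on an $m$-qubit basis vector $\ket c$ is
$\bigotimes_{k=1}^m(\ket0+\alpha_k\ket1)/\sqrt2$. Here $\alpha_k=(-1)^{c_k}$ for
$\mathtt H$, and $\alpha_k=e^{\pm2\pi ic/2^k}$ for
$\mathtt{QFT}^{\pm1}$~\cite[\S5.1]{nc}.

For \rn{T-Mea}, we have $\sum_c r_c=1$, so some outcome is possible. Each
possible outcome changes only the factor containing $y$ and leaves a unit
vector. Thus $v_c\in\wf{\sigma\uplus\{\kappa':\EN\}}_\C$, and the induction
hypothesis applies with the extended store.

The case \rn{T-Skip} is immediate. In the remaining cases, apply the induction
hypothesis to the subprograms in the order in which they run.
\end{proof}

The next two theorems allow all typing rules, safe or not.

\begin{theorem}[Soundness]\label{thm:sound}
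Let $\sigma\vdash_g\tr PeQ$ be derivable, with output $\sigma'$. For every
$(\psi,v)\in P$ there is a run $(v,\psi e)\Downarrow v'$ with $(\psi,v')\in Q$
and $v'\in\wf{\sigma'}_g$.
\end{theorem}
\begin{proof}
The last claim follows from $(\psi,v')\in Q$, since $Q$ is at $\sigma'$. We
prove validity by induction on the derivation.

The axioms restate the semantics, and \rn{P-Con} preserves validity by its two
inclusions. For \rn{P-Seq} and \rn{P-Loop}, concatenate the runs supplied by the
premises. For \rn{P-ExpC}, \rn{P-ExpM} and \rn{P-IfC}, the run supplied by the
applicable premise is the one that the semantic rule requires.

For \rn{P-Frame}, take $(\psi,v)\in P$ and $(\psi,w)\in R$ on disjoint qubits.
The premise gives $(v,\psi e)\Downarrow v'$ with $(\psi,v')\in Q$. Then
$(v\otimes w,\psi e)\Downarrow v'\otimes w$. This follows from
Lemma~\ref{lem:local}(a) in mode $\M$, and from Lemma~\ref{lem:local}(b) in mode
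$\C$, where $\|w\|=1$. The result satisfies $Q*R$.

For \rn{P-Mea}, take $(\psi,v)\in P$ and $c=s(\psi,v)$. The premise gives a run
of the body from $v_c$, with $x=(r_c,c)$, that ends in $Q$. Apply \rn{S-Mea},
and recall that $Q$ ignores $x$.

For \rn{P-If}, take $(\psi,v)\in P$. The premise gives
$(b^+v,\psi e)\Downarrow w$ with $(\psi,w)\in R$. By Lemma~\ref{lem:local}(a),
$w$ is on the same qubits as $v$, so \rn{S-If} yields $b^-v+w$. By the same
lemma this vector has the norm of $v$. It is therefore well formed at
$\{\kappa\kappa':\EN\}$ and satisfies $\mathcal U(P,R)$.
\end{proof}

\begin{theorem}[Relative completeness for exact preconditions]\label{thm:complete}
If $\sigma\vdash_g\tr PeQ$ is typed and valid, and $P$ is exact, then it is
derivable.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:collapse} and \rn{P-Con}, it suffices to treat a triple whose
typing derivation is collapsed. We use induction on that derivation, for all $P$
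and $Q$ at its input and output environments.

For each $(\psi,v)\in P$, choose a run that ends in $Q$. Since $P$ is exact,
\emph{at most one run is chosen for each store}. In each case below, we read the
premises of a proof rule off the chosen runs. These premises are valid, because
parts of the chosen runs witness them. Their preconditions are exact, because
each store contributes at most one vector. They are typed, by the premises of
the typing rule and Theorem~\ref{thm:type}. So the induction hypothesis derives
them.

\smallskip\noindent\emph{Skip and operations.}
Validity says that $P\subseteq Q$, or that $U_oP\subseteq Q$. Use the axiom and
\rn{P-Con}.

\smallskip\noindent\emph{Sequences and loops.}
For $e_1;e_2$, let $R$ consist of the pairs $(\psi,w)$ such that the run chosen
for $\psi$ reaches $w$ after $e_1$. Apply \rn{P-Seq}. For a loop, let $P_j$
record the vectors reached just before iteration $j$, put $P_{n'}=Q$, and apply
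\rn{P-Loop}.

\smallskip\noindent\emph{Classical bindings and conditionals.}
Apply \rn{P-ExpC}, \rn{P-ExpM} or \rn{P-IfC}, whose premises are determined by
$P$ and $Q$. An arm that is never taken has the empty precondition, which is
exact.

\smallskip\noindent\emph{Measurements.}
Let $s(\psi,v)$ be the outcome of this measurement in the chosen run. The rest
of that run starts from the corresponding pair in $\mathcal M_s(P)$, whose
vector has norm one, and ends in $Q$. Apply \rn{P-Mea}.

\smallskip\noindent\emph{Quantum conditionals.}
The run chosen for $(\psi,v)$ contains a run $(b^+v,\psi e)\Downarrow w$ of the
body. Let $R$ consist of these pairs $(\psi,w)$. Since $\|b^+v\|\le1$, the
assertion $\mathcal F(P)$ is at $\{\kappa':\EN\}$ in mode $\M$. The induction
hypothesis derives $\tr{\mathcal F(P)}eR$, and \rn{P-If} gives the postcondition
$\mathcal U(P,R)$. For each store, $P$ and $R$ contain at most one vector each,
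and these come from the same run. Hence the only possible sum $b^-v+w$ is the
result of that run, and $\mathcal U(P,R)\subseteq Q$. Finish with \rn{P-Con}.
\end{proof}

Write $\lceil v\rceil$ for the assertion that the quantum state equals $v$.

\begin{corollary}\label{cor:published}
Let $\sigma\vdash_g\tr PeQ$ be typed.
\begin{enumerate}
\item[(a)] Suppose that $e$, $P$ and $Q$ have no free classical variables, that
$(v,e)\Downarrow v'$, that $v$ satisfies $P$, and that $v'$ satisfies $Q$. Then
$\tr{P\wedge\lceil v\rceil}eQ$ is derivable. If $P$ is exact, in particular if
it is a state predicate, then $\tr PeQ$ is derivable.
\item[(b)] For arbitrary $P$, the triple is valid if and only if
$\tr{P\wedge\lceil v\rceil}eQ$ is derivable for every $v$.
\end{enumerate}
\end{corollary}
\begin{proof}
The assertion $P\wedge\lceil v\rceil$ is exact. In (a), the given run makes the
triple with this precondition valid, so Theorem~\ref{thm:complete} applies. If
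$P$ is exact, then $P=P\wedge\lceil v\rceil$. In (b), $P$ is the union of the
assertions $P\wedge\lceil v\rceil$; apply Theorems~\ref{thm:sound}
and~\ref{thm:complete}.
\end{proof}

The last sentence of (a) is the published completeness statement, for exact $P$.
It does not depend on having arbitrary sets as assertions. Derive
$\tr{\lceil v\rceil}e{\lceil v'\rceil}$ by the proof above, and then apply
\rn{P-Con}. Every assertion constructed on the way is one points-to formula
together with classical equations, or is false. Each loop invariant is a finite
table of such formulas.

\section{Case Studies: Why the Restrictions Are Needed}\label{sec:cases}

In this section $x$, $y$ and $t$ are single qubits.

\subsection{Inexact Preconditions}
Take $e=\sk$, $P=(0=0)$ and $Q=(x\mapsto\ket0)$. The run from $\ket0$ starts in
$P$ and ends in $Q$. If the published completeness statement allowed this $P$,
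it would derive $\tr PeQ$. Soundness would then fail on the input $\ket1$. This
contradiction does not depend on our corrections.

Replacing the single run by validity does not remove the need for exactness.

\begin{proposition}
Let $\sigma=\{x:\EN,\,y:\EN\}$ and $e=\qif x{y\leftarrow y+0}$. Let $P$ be
$x\mapsto\ket+$ over $\sigma$, which leaves $y$ unconstrained. The triple
$\sigma\vdash_\C\tr P{e;\sk}P$ is typed and valid, but is not derivable by the
rules of Section~\ref{sec:logic}.
\end{proposition}
\begin{proof}
For typing, join the loci before $e$ and split them before $\sk$. The triple is
valid because the program acts as the identity.

Consider any derivable mode-$\C$ triple for $e$ or $e;\sk$ whose precondition
contains unit multiples of both $\ket+\ket0$ and $\ket+\ket1$. We claim that its
postcondition contains a vector $(z\ket{00}+z'\ket{11})/\sqrt2$ with
$|z|=|z'|=1$. Such a vector is entangled, so it does not satisfy $P$.

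Use induction on the derivation. In \rn{P-If}, the first input contributes
$z\ket{00}/\sqrt2$ through $b^-$. By soundness of the premise, the second
contributes $z'\ket{11}/\sqrt2$ to $R$. Their sum lies in the postcondition.
Rule \rn{P-Con} preserves the claim. So does \rn{P-Frame}: the program uses both
qubits, so the frame consists of unit scalars. For \rn{P-Seq}, use the induction
hypothesis for $e$ and soundness for $\sk$.
\end{proof}

\subsection{Discarded Stacks and Amplitudes}
Consider a conditional with an empty body whose guard computes $x<2$ into the
flag $t$. Start it in $(\ket{00}+\ket{11})_{xy}\ket0_t/\sqrt2$. The test always
succeeds, so the only effect is to flip $t$. Inside the body the state is
\[
(\ket0_y\ket{01}_{xt}+\ket1_y\ket{11}_{xt})/\sqrt2,
\]
where $xt$ is the stack. If points-to assertions ignored stacks, \rn{P-Con}
could exchange the two stack contents. Then \rn{P-If} would certify the output
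$(\ket{10}+\ket{01})_{xy}\ket1_t/\sqrt2$, which is orthogonal to the true one.

Similarly, splitting off the value $-1$ on the empty locus and erasing it
identifies any value $q$ with $-q$. Doing so inside $\qif x\sk$ would certify
that this program sends $\ket+$ to $\ket-$.

\subsection{Unsafe Typing Derivations}
Splitting gives
$\{xy:\EN\}\vdash_\C\sk\triangleright\{x:\EN,\,y:\EN\}$, but a Bell pair is not
well formed at the output environment. Rule \rn{TH-Had} gives type $\Nor$ to
$\mathtt H(\ket0+i\ket1)/\sqrt2$, which is not a multiple of a basis vector.
Thus Theorem~\ref{thm:type} fails if either rule is admitted.

\section{Related Work}\label{sec:related}

\head{Qafny and Its Translations}
The language, the rules and the theorems to be proved come from Li et
al.~\cite{qafny,artifact}. Cheng et al.~\cite{cheng} compile Qafny verification
into Dafny. Li, Tagba and Potanin~\cite{connecting} translate triples over state
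predicates into Hoare logic with arrays. Their soundness and completeness
theorems concern that translation, and they cite~\cite{qafny} for soundness with
respect to the quantum semantics.

\head{Quantum Proof Systems}
Ying~\cite{ying} proved soundness and relative completeness of a Hoare logic
whose assertions are observables. The closest precedent for our exact assertions
is the logic of Ying and Zhang~\cite{yingzhang}. It uses pure states
parameterized by classical variables, and is sound and relatively complete for
recursively defined circuits with quantum conditionals. Zhang, Ying and
Xia~\cite{flow} also reason about quantum conditionals through pure states.
Named tensor factors appear in the labelled Dirac notation of CoqQ~\cite{coqq},
and reading a quantum conditional as a controlled unitary is standard. Our
contribution is to reduce Qafny's loci and stacks to this setting, and to
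identify the preconditions for which its rules can then follow a run.

\head{Classical Proof Systems}
Relative completeness is due to Cook~\cite{cook}. Fixing the initial state is
the idea behind Gorelick's most general formulas~\cite{gorelick}; see
Kleymann~\cite{kleymann} for the role of auxiliary variables. We treat
assertions as sets, as Nipkow does~\cite{nipkow}, and derive the frame rule from
locality, following Yang and O'Hearn~\cite{yang}. Triples that ask for some run
go back to Hoare's possible correctness~\cite{hoare}, and have been studied more
recently as Lisbon triples~\cite{sil}.

\section{Conclusion and Future Work}

Once assertions keep stacks and amplitudes, Qafny's core proof system is sound,
and it is relatively complete for exact preconditions. The proof needs neither
heap rewriting nor stack manipulation, and its completeness half works with a
single locus. It says nothing about the size of derivations, for which small
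loci matter. A natural next step is to treat triples that constrain every
measurement outcome, and to determine which additional rules that requires.

\end{document}
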